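# The Savings from Symmetry in Estimating a High-Dimensional Distribution Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Let a distribution on $\mathbb R^\ell$ be known to be invariant under a group $G$ of permutations and sign changes of the coordinates. We compare the maximum risks, under squared Kolmogorov loss, of Ferguson's estimator of its distribution function and of Dalal's $G$-symmetrized estimator, both with prior mass at most $\sqrt n$. For sample sizes $n\ge\ell$, the ratio of these risks tends to infinity if and only if $G$ has $o(\ell)$ orbits on the coordinate axes. For exchangeable coordinates the minimax risk has order $\min\{1,\log(2\ell)/n\}$, while Ferguson's estimator has maximum risk of order $\min\{1,\ell/n\}$. For cyclic shifts the ratio is unbounded but is at most $\exp(O(\sqrt{\log\ell}))$. For every finite group, Dalal's estimator is minimax and his priors are least favorable, up to a universal factor.

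*AMS subject classifications:* Primary 62G05; Secondary 62C10, 62C20, 05D99.

*Key words and phrases:* invariant Dirichlet process; exchangeability; minimax risk; Ruzsa–Szemerédi graph.

## 1. Introduction and Summary

The Dirichlet process of Ferguson (1973) leads to an estimator of a distribution function (df) that makes no use of symmetry. Dalal (1979) constructed priors carried by the distributions invariant under a finite group $G$. Hannum and Hollander (1981) obtained the corresponding Bayes estimator on $\mathbb R^\ell$ by averaging Ferguson's over $G$, with exchangeable coordinates and the Klein four group among their examples. They asked how much risk the averaging saves. Like Schuster (1973), they analyzed the savings for a single reflection of the line.

We answer this question in high dimension. The loss is the squared Kolmogorov distance, which is the supremum of the weighted squared error losses of Hannum and Hollander over all probability weights. Without symmetry the minimax risk from $n$ observations has order $\min\{1,\ell/n\}$. The savings are measured by $E_n(G)$, the maximum risk of Ferguson's estimator over the $G$-invariant distributions divided by that of Dalal's. Both estimators are taken to have prior mass at most $\sqrt n$.

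In Section 3 we show that, for any finite group, no estimator improves on the maximum risk of Dalal's by more than a universal factor. The lower bound comes from $G$-invariant Dirichlet priors. For groups of permutations and sign changes, we also show that Ferguson's estimator keeps a maximum risk of order $\min\{1,\ell/n\}$. For these groups $E_n(G)$ therefore measures the value of the symmetry itself.

In Section 4 we prove the main result. Let $G$ be any group of permutations and sign changes of the coordinates, with $r$ orbits on the coordinate axes. Then, for $n\ge\ell$,
$$E_n(G)\to\infty\quad\text{if and only if}\quad r/\ell\to0 .$$
Thus every transitive group gives unbounded savings, whereas the group of all $2^\ell$ sign changes gives bounded savings.

In Section 5 we show how widely the savings vary among transitive groups. Exchangeability reduces the minimax risk to order $\min\{1,\log(2\ell)/n\}$, and we obtain the exact order for partial exchangeability as well. Invariance under cyclic shifts saves less than any power of $\ell$.

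Bounds for the unsymmetrized empirical df are classical; see van der Vaart and Wellner (1996) and Naaman (2021). The closest work on symmetry is that of Chen, Katsoulakis, Rey-Bellet and Zhu (2023) and Tahmasebi and Jegelka (2023), on Wasserstein, Sobolev and kernel distances. In their Wasserstein bounds a finite group acts as if it multiplied the sample size by $|G|$. Our results show that the order of the group does not determine the savings for the df. We know of no earlier result giving a risk of smaller order than $\ell/n$ for this problem.

Several ideas in the proofs come from elsewhere. Lemma 4.2 is a version for group actions, allowing a bounded number of exceptions, of the upper bound of Behnezhad and Ghafari (2024) for ordered Ruzsa–Szemerédi graphs. We prove it directly, by an energy increment in the manner of Szemerédi (1978). Lemma 4.3 uses sample compression (Floyd and Warmuth, 1995) and the inversion of binomial thinning familiar from population recovery (Moitra and Saks, 2013). The cyclic lower bound uses the spheres of Behrend (1946), which also underlie the graphs of Ruzsa and Szemerédi (1978); see too Alon, Moitra and Sudakov (2012).

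Section 2 collects the definitions and two known results on empirical processes.

## 2. Invariant Dirichlet Priors and Uniform Risk

Let $G$ be a finite group of Borel transformations of $\mathbb R^\ell$, and let $\mathcal P_G$ be the set of $G$-invariant probability measures. The letter $g$ denotes a uniformly distributed element of $G$, and $\Pr_g$ and $\mathbb E_g$ refer to it. Write $\delta_x^G$ for the law of $gx$, and put
$$f_t(x)=\Pr_g\{gx\le t\},$$
where inequalities between vectors are coordinatewise. If $P\in\mathcal P_G$ has df $F$, then $F(t)=\int f_t\,dP$.

We write $\|\cdot\|$ for the supremum over $t\in\mathbb R^\ell$. The letters $c,C$ denote positive universal constants, which may change from line to line, and $\asymp$ denotes equality up to such constants.

**DEFINITION 2.1** (Dalal, 1979; Hannum and Hollander, 1981, Theorem 2.2). Let $\alpha$ be a finite nonzero $G$-invariant measure. The *$G$-invariant Dirichlet prior* with parameter $\alpha$ is the law of $\int\delta_x^G\,D(dx)$, where $D$ is a Dirichlet process with parameter $\alpha$.

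Let $X_1,\dots,X_n$ be a sample with empirical df $F_n$. Put $\hat F_{G,n}(t)=n^{-1}\sum_i f_t(X_i)$. The estimators of Ferguson and Dalal are, respectively,
$$\tilde F_n=p_nF_0+(1-p_n)F_n,\qquad \tilde F_{G,n}=p_nF_0+(1-p_n)\hat F_{G,n}.$$
Here $F_0$ is the df of $\alpha/\alpha(\mathbb R^\ell)$ and $p_n=\alpha(\mathbb R^\ell)/(\alpha(\mathbb R^\ell)+n)$. In these two estimators we always assume $\alpha(\mathbb R^\ell)\le\sqrt n$, so that $p_n\le\min\{1/2,n^{-1/2}\}$.

**DEFINITION 2.2.** The maximum risk of an estimator $\hat F$ is $M_G(\hat F)=\sup_{P\in\mathcal P_G}\mathbb E\|\hat F-F\|^2$. Set
$$R_n(G)=\inf_{\hat F}M_G(\hat F),\qquad E_n(G)=M_G(\tilde F_n)/M_G(\tilde F_{G,n}).$$
Let $B_n(G)$ be the supremum, over all $G$-invariant Dirichlet priors (of any mass), of the Bayes risk for the loss $\|\hat F-F\|^2$.

A *signed permutation* permutes the coordinates and changes some of their signs. Reflections about a known center reduce to this case by translation. For ordinary permutations we use the convention $(gx)_{gj}=x_j$.

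Let $N_G(\varepsilon)$ be the supremum, over finitely supported probability measures $Q$, of the least number of $L^2(Q)$-balls of radius $\varepsilon$ needed to cover $\{f_t\}$. The centers of the balls are arbitrary.

**THEOREM 2.3.**

(i) (Haussler, 1995, applied to orthants.) *For every probability measure on $\mathbb R^d$ and every $0<\varepsilon\le1$, there are at most $\exp(Cd\log(2/\varepsilon))$ orthants $(-\infty,s]$ such that every such orthant differs from one of them by a set of measure at most $\varepsilon$.*

(ii) (van der Vaart and Wellner, 1996, Theorem 2.14.1.)
$$M_G(\hat F_{G,n})\le\frac Cn\Big(\int_0^1\sqrt{1+\log N_G(\varepsilon)}\,d\varepsilon\Big)^2 .$$

The quantity $(f_t(x)-f_s(x))^2$ is at most the $\delta^G_x$-measure of the symmetric difference of the two orthants. Applying (i) to $\int\delta_x^G\,Q(dx)$ gives
$$\log N_G(\varepsilon)\le C\ell\log(2/\varepsilon).\tag{2.1}$$
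In particular, taking $G$ trivial, every distribution on $\mathbb R^\ell$ satisfies
$$\mathbb E\|F_n-F\|^2\le C\ell/n.\tag{2.2}$$

## 3. Bayes and Minimax Estimation of a $G$-Invariant Distribution Function

Below, $\sigma_1,\sigma_2,\dots$ are independent uniform signs.

**LEMMA 3.1.** *For any $m\le n$ and any points $x_1,y_1,\dots,x_m,y_m\in\mathbb R^\ell$,*
$$B_n(G)\ge\frac c{mn}\Big(\mathbb E\sup_t\Big|\sum_{i=1}^m\sigma_i\big(f_t(x_i)-f_t(y_i)\big)\Big|\Big)^2 .$$

PROOF. Put $b=n/m\ge1$ and take the prior with parameter $b\sum_i(\delta^G_{x_i}+\delta^G_{y_i})$. It is the law of
$$\sum_iw_i\big(\beta_i\delta^G_{x_i}+(1-\beta_i)\delta^G_{y_i}\big),$$
where $w$ is Dirichlet$(2b,\dots,2b)$, the $\beta_i$ are Beta$(b,b)$, and all of these are independent.

Reveal to the statistician the vector $w$ and the component from which each observation was drawn. This can only lower the Bayes risk. Given this information, the $\beta_i$ are independent Beta$(b+u_i,b+v_i)$ variables, where $u_i,v_i$ count the observations from the two components of pair $i$.

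Let $\beta'$ be a conditionally independent copy of $\beta$, and put $\xi_i=w_i(\beta_i-\beta_i')$. By the triangle inequality, every estimator satisfies
$$2\,\mathbb E\|\hat F-F\|\ge\mathbb E\sup_t\Big|\sum_i\xi_i\big(f_t(x_i)-f_t(y_i)\big)\Big|.$$
The $\xi_i$ are conditionally independent and symmetric, so they may be replaced by $\sigma_i|\xi_i|$. By Jensen's inequality, the right side is then at least $\mathbb E|\xi_1|$ times the expectation in the statement.

We have $\mathbb Ew_1=1/m$ and $\mathbb Ew_1^2\le3/(2m^2)$. The Paley–Zygmund inequality gives $\Pr\{w_1\ge1/(2m)\}\ge1/6$. Also $\Pr\{u_1+v_1>12b\}\le1/12$ by Markov's inequality. So with probability at least $1/12$, we have $w_1\ge1/(2m)$ and both parameters of the conditional law of $\beta_1$ lie in $[b,13b]$.

By Stirling's formula, such a beta density is bounded by $C\sqrt b$. On this event the conditional mean of $|\beta_1-\beta_1'|$ is therefore at least $c/\sqrt b$. Hence $\mathbb E|\xi_1|\ge c/(m\sqrt b)=c/\sqrt{mn}$, and the lemma follows on squaring. ∎

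**THEOREM 3.2.** *For every finite group $G$ and every $n$,*
$$B_n(G)\le R_n(G)\le M_G(\tilde F_{G,n})\le CB_n(G).$$
*The same holds with $\hat F_{G,n}$ in place of $\tilde F_{G,n}$.*

PROOF. Only the last inequality needs proof. Let $P\in\mathcal P_G$, and let $Y_1,\dots,Y_n$ be a second sample from $P$. Symmetrization and Lemma 3.1 with $m=n$ give
$$\mathbb E\|\hat F_{G,n}-F\|\le\frac1n\,\mathbb E\sup_t\Big|\sum_i\sigma_i\big(f_t(X_i)-f_t(Y_i)\big)\Big|\le C\sqrt{B_n(G)} .$$
Let $d=\sup_{x,y,t}|f_t(x)-f_t(y)|$. Lemma 3.1 with $m=1$ gives $d^2/n\le CB_n(G)$. The Efron–Stein inequality bounds the variance of $\|\hat F_{G,n}-F\|$ by $d^2/n$. This proves the assertion for $\hat F_{G,n}$.

Finally, $F_0(t)$ and $F(t)$ are both averages of $f_t$. Therefore $\|\tilde F_{G,n}-F\|\le d/\sqrt n+\|\hat F_{G,n}-F\|$. ∎

**PROPOSITION 3.3.** *If $G$ is a group of signed permutations, then $M_G(\tilde F_n)\asymp\min\{1,\ell/n\}$. Consequently*
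$$E_n(G)\asymp\frac{\min\{1,\ell/n\}}{R_n(G)} .\tag{3.1}$$

PROOF. The upper bound follows from (2.2). For the lower bound, let $P$ be uniform on the $2\ell$ signed unit vectors $\pm e_j$. This distribution belongs to $\mathcal P_G$. Let $n_j$ be the number of observations equal to $e_j$. Taking $t\in\{0,1\}^\ell$ gives
$$\mathbb E\|F_n-F\|\ge\frac1{2n}\sum_j\mathbb E\Big|n_j-\frac n{2\ell}\Big|\ge c\min\{1,\sqrt{\ell/n}\}.$$
The last step is the usual bound on the mean deviation of a binomial variable. With primes denoting an independent sample,
$$2\,\mathbb E\|\tilde F_n-F\|\ge(1-p_n)\,\mathbb E\|F_n-F_n'\|\ge\tfrac12\,\mathbb E\|F_n-F\|.$$
This proves the first assertion. Theorem 3.2 then gives (3.1). ∎

The next lemma turns combinatorial configurations into lower bounds.

**LEMMA 3.4.** *Let $G$ be a group of coordinate permutations. Let $C_1,\dots,C_m$ be disjoint sets of coordinates, and let $A_1,\dots,A_m$ be sets of coordinates such that*
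$$\Pr_g\{gA_i\text{ meets }C_i\text{ but none of }C_1,\dots,C_{i-1}\}\ge\varepsilon\qquad(1\le i\le m).$$
*Then $B_n(G)\ge c\,\varepsilon^2\min\{1,m/n\}$.*

PROOF. By discarding the last sets we may assume $m\le n$. Let $x_i$ equal $i$ on $A_i$ and $0$ elsewhere, and let $y_i=0$. Given the signs, let $t(\sigma)$ equal $k-1$ on each $C_k$ with $\sigma_k=-1$, and $m$ elsewhere.

Then $f_{t(\sigma)}(y_i)=1$. Moreover, $gx_i\le t(\sigma)$ exactly when $gA_i$ misses every $C_k$ with $k\le i$ and $\sigma_k=-1$. Whatever the other signs are, changing $\sigma_i$ from $-1$ to $1$ therefore increases $f_{t(\sigma)}(x_i)$ by at least $\varepsilon$. Hence
$$\mathbb E\sum_i\sigma_i\big(f_{t(\sigma)}(x_i)-1\big)\ge m\varepsilon/2,$$
and Lemma 3.1 applies. ∎

## 4. Risk Analysis for an Arbitrary Group of Coordinate Symmetries

**THEOREM 4.1.** *There is a bounded nondecreasing function $\omega$ on $(0,1]$, with $\omega(u)\to0$ as $u\to0$, that has the following property. For every group $G$ of signed permutations of $\mathbb R^\ell$ with $r$ orbits on the coordinate axes, and for every $n$,*
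$$c\min\{1,r/n\}\le R_n(G)\le\omega(r/\ell)\,\frac\ell n .\tag{4.1}$$
*Consequently, along any sequence of such groups and of sample sizes $n\ge\ell$, we have $E_n(G)\to\infty$ if and only if $r/\ell\to0$.*

The upper bound rests on the following idea. The value $f_t(x)$ is the probability that no coordinate of $gx$ exceeds its threshold. We recover it approximately from the exceedances in a small random set of coordinates. This works unless individual coordinates have a large influence, and the first lemma shows that few of them can.

**LEMMA 4.2.** *For every $0<\eta<1$ and every integer $K\ge1$, there is an $L\ge 1$ with the following property. Let $G$ act transitively on a linearly ordered set $\Omega$ of size $N\ge L$. Call $j\in\Omega$ exposed if, for some $A_j\subset\Omega$,*
$$\Pr_g\{j\in gA_j,\text{ and at most }K\text{ points of }gA_j\text{ precede }j\}\ge\eta .$$
*Then at most $\eta N$ points are exposed.*

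PROOF. Suppose that more than $\eta N$ points are exposed. Let $j$ be a uniformly chosen exposed point and let $h,g$ be uniform on $G$, all independent. Put $A=hA_j$ and $y=g^{-1}j$. The event
$$\mathcal E=\{y\in A,\text{ and at most }K\text{ points of }gA\text{ precede }j\}$$
has probability at least $\eta$. Given $(j,h)$, the point $y$ is uniform on $\Omega$. Given $g$, it takes each value with probability at most $1/(\eta N)$.

For a partition $\mathcal V$ of $\Omega$, define
$$e(\mathcal V)=\mathbb E\sum_{V\in\mathcal V}\frac{|V|}N\Big(\frac{|A\cap V|}{|V|}\Big)^2\in[0,1].$$
Suppose that $\mathcal V$ has at most $\nu$ cells and that $N$ is large enough in terms of $\nu,\eta,K$. We shall find a refinement that increases $e$ by at least $2^{-14}\eta^5$ and whose number of cells is bounded in terms of $\nu$ and $\eta$. Starting from the trivial partition and repeating this step more than $2^{14}\eta^{-5}$ times gives a contradiction for $N\ge L(\eta,K)$.

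Put $\theta=\eta^2/8$. For a cell $V$, let $I(g,V)$ consist of the $\lceil\theta|V|\rceil$ points of $V$ whose images under $g$ come first. Let $V(y)$ be the cell containing $y$. Consider three events.

(a) $y\in I(g,V(y))$. Conditioning on $g$, this has probability at most $(\theta N+\nu)/(\eta N)\le\eta/4$, provided $N\ge\nu/\theta$.

(b) $|V(y)|<\eta N/(8\nu)$. This has probability at most $\eta/8$.

(c) $y\in A$ and $|A\cap V(y)|<\eta|V(y)|/8$. Conditioning on $(j,h)$, this has probability at most $\eta/8$.

Let $\mathcal E'$ be the part of $\mathcal E$ on which none of these events occurs. Then $\Pr(\mathcal E')\ge\eta/2$. On $\mathcal E'$, every point of $gI(g,V(y))$ precedes $gy=j$. Hence $|A\cap I(g,V(y))|\le K$ there.

Call a cell $V$ *good for $(j,h)$* if
$$\Pr\{\mathcal E',\ y\in V\mid j,h\}\ge\frac{\eta|V|}{4N}.$$
This conditional probability never exceeds $|V|/N$, and the other cells contribute at most $\eta/4$ to $\Pr(\mathcal E')$. Therefore
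$$\mathbb E\sum_{V\text{ good}}|V|/N\ge\eta/4 .\tag{4.2}$$
A good cell satisfies
$$|V|\ge\frac{\eta N}{8\nu},\qquad\frac{|A\cap V|}{|V|}\ge\frac\eta8,\qquad\Pr_g\{|A\cap I(g,V)|\le K\}\ge\frac{\eta^2}{32\nu}.$$

Draw $s=\lceil32\nu/\eta^2\rceil$ further independent uniform elements $g_1,\dots,g_s$. Subdivide each cell $V$ by the sets $I(g_i,V)$. This gives at most $\nu2^s$ cells.

Fix $(j,h)$ and a good cell $V$. With probability at least $1/2$, some $I=I(g_i,V)$ satisfies $|A\cap I|\le K$. If $N\ge128\nu K/(\theta\eta^2)$, the density of $A$ in this $I$ is at most $\eta/16$. Subdividing $V$ increases its term in the sum defining $e$ by
$$\frac1N\sum_{V'\subset V}|V'|\Big(\frac{|A\cap V'|}{|V'|}-\frac{|A\cap V|}{|V|}\Big)^2,$$
where $V'$ runs over the new cells. Since $I$ is a union of new cells, Jensen's inequality shows that this is at least $(|I|/N)(\eta/16)^2\ge\theta(|V|/N)(\eta/16)^2$.

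No term decreases under subdivision. By (4.2), the mean increase of $e$ is thus at least
$$\tfrac12\cdot\tfrac\eta4\cdot\theta\,(\eta/16)^2=2^{-14}\eta^5 .$$
Some choice of $g_1,\dots,g_s$ attains this increase. ∎

**LEMMA 4.3.** *For all $\varepsilon,\gamma\in(0,1)$ there is a $\delta>0$ such that every group $G$ of coordinate permutations with $r\le\delta\ell$ orbits satisfies $\log N_G(4\varepsilon)\le\gamma\ell$.*

PROOF. *Step 1: choice of constants.* Let $0<p<1/5$. Its value will be fixed at the end, in terms of $\varepsilon$ and $\gamma$ only. Write $\operatorname{Bin}(s,p)$ for a binomial variable. There is a finitely supported function $\varphi$ on the nonnegative integers such that
$$\big|\mathbb E\varphi(\operatorname{Bin}(s,p))-\mathbf 1\{s=0\}\big|\le\varepsilon\qquad\text{for all }s\ge0 .\tag{4.3}$$
To see this, consider the sequences $s\mapsto\binom si p^i(1-p)^{s-i}$, for $i\ge0$, each of which tends to zero. If a summable sequence $(a_s)$ annihilates all of them, then $\sum a_sz^s$ and all its derivatives vanish at $z=1-p$. So $a=0$. By the Hahn–Banach theorem their span is dense in $c_0$, which gives (4.3).

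Let $\varphi$ vanish above $k$, and put $\Phi=\max|\varphi|$. Choose $K\ge1$ so large that
$$\tau=\sup_{s>K}\,s\Pr\{\operatorname{Bin}(s-1,p)\le k\}$$
satisfies $4\Phi^2\tau\le\varepsilon^2$. Then choose $0<\eta\le p$ with $4\Phi^2\eta K\le\varepsilon^2$. Take $L$ from Lemma 4.2 and set $\delta=p/L$. Since $r\ge1$, the hypothesis $r\le\delta\ell$ implies $p\ell\ge1$.

*Step 2: compression of the thresholds.* Fix a finitely supported probability measure $Q$. By (2.2), there is a list $S$ of $M$ points, with $\ell\le M\le C\ell/\varepsilon^4$, whose empirical df is uniformly within $\varepsilon^2/2$ of the df $t\mapsto\int f_t\,dQ$.

If no point of $S$ lies below $t$, then $f_t$ is within $\varepsilon$ of zero in $L^2(Q)$. Otherwise, let $t^*$ be the coordinatewise maximum of the points of $S$ lying below $t$. Then $t^*\le t$, and the same points of $S$ lie below both vectors. Hence
$$\int(f_t-f_{t^*})^2\,dQ\le\int(f_t-f_{t^*})\,dQ\le\varepsilon^2 .$$
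The restriction of $t^*$ to any set of $d$ coordinates is determined by at most $d$ points of $S$, one attaining the maximum in each coordinate.

*Step 3: the influential coordinates.* Fix $t^*$, and order the coordinates by increasing $t_j^*$, breaking ties by index. Let $H$ consist of all orbits of size less than $L$, together with the exposed points of the other orbits. By Lemma 4.2,
$$|H|\le rL+\eta\ell\le2p\ell .$$
Fix $x$, and let $\Delta=\{j:(gx)_j>t^*_j\}$. Thus $f_{t^*}(x)=\Pr_g\{\Delta=\emptyset\}$. We claim that
$$a_j:=\Pr_g\{j\in\Delta,\ |\Delta|\le K\}<\eta\qquad(j\notin H).\tag{4.4}$$
Let $A$ be the set of $i$ in the orbit of $j$ with $x_i>t_j^*$. If $j\in\Delta$, then $j\in gA$. Every $i\in gA$ that precedes $j$ satisfies $(gx)_i>t_j^*\ge t_i^*$, and so belongs to $\Delta$. Since $j$ is not exposed, (4.4) follows.

*Step 4: sampling the other coordinates.* Let $J$ contain each coordinate outside $H$ independently with probability $p$. Define
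$$Y_J(x)=\mathbb E_g\big[\mathbf 1\{\Delta\cap H=\emptyset\}\,\varphi(|\Delta\cap J|)\big].$$
By (4.3), $|\mathbb E_JY_J(x)-f_{t^*}(x)|\le\varepsilon$. For $j\notin H$ put
$$b_j(J)=\Pr_g\{j\in\Delta,\ \Delta\cap H=\emptyset,\ |\Delta|>K,\ |\Delta\cap(J\setminus\{j\})|\le k\}.$$
Then
$$|Y_{J\cup\{j\}}(x)-Y_{J\setminus\{j\}}(x)|\le2\Phi\,(a_j+b_j(J)).$$
We have $\sum_ja_j\le K$, so (4.4) gives $\sum_{j\notin H}a_j^2\le\eta K$. Also
$$\sum_{j\notin H}\mathbb E_Jb_j^2\le\sum_{j\notin H}\mathbb E_Jb_j\le\tau .$$
The Efron–Stein inequality, with $p(1-p)\le1/4$, now yields
$$\operatorname{Var}_JY_J(x)\le2\Phi^2(\eta K+\tau)\le\varepsilon^2 .$$
Therefore $\mathbb E_J\int(Y_J-f_{t^*})^2dQ\le2\varepsilon^2$. Applying Markov's inequality twice, we find a set $J$ with
$$|J|\le3p\ell\qquad\text{and}\qquad\int(Y_J-f_{t^*})^2dQ\le6\varepsilon^2 .$$
This $Y_J$ is within $4\varepsilon$ of $f_t$ in $L^2(Q)$.

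*Step 5: counting.* The function $Y_J$ is determined by $H$, $J$ and the restriction of $t^*$ to $H\cup J$. By Step 2, it is therefore determined by three subsets, each of size at most $5p\ell$, of sets with at most $M$ elements. Each subset can be chosen in at most $(eM/(5p\ell))^{5p\ell}$ ways. Including the zero function, we obtain
$$\log N_G(4\varepsilon)\le16\,p\ell\,\log\frac C{p\varepsilon^4}.$$
This is at most $\gamma\ell$ once $p$ is small enough. ∎

PROOF OF THEOREM 4.1. Let $h_u(\varepsilon)$ be the supremum of $(1+\log N_G(\varepsilon))/\ell$ over all $\ell$ and all groups of coordinate permutations with $r\le u\ell$ orbits. By (2.1), $h_u(\varepsilon)\le C\log(2/\varepsilon)$. By Lemma 4.3 and the inequality $1/\ell\le u$, we have $h_u(\varepsilon)\to0$ as $u\to0$ for each $\varepsilon$. Dominated convergence shows that
$$\omega(u)=C\Big(\int_0^1\sqrt{h_u(\varepsilon)}\,d\varepsilon\Big)^2$$
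tends to zero. Theorem 2.3(ii) gives the upper bound in (4.1) for permutation groups.

A group of signed permutations acts on the vectors $(x,-x)\in\mathbb R^{2\ell}$ by ordinary permutations, with at most $2r$ orbits. On any finite set of points $x$, the function $f_t$ coincides with a function of the doubled problem whose last $\ell$ thresholds are large. The upper bound follows after doubling $\omega$.

For the lower bound, take $m=\min\{r,n\}$. Let $x_i$ be the indicator vector of the $i$th orbit, and let $y_i=0$. Let $t(\sigma)$ equal $1/2$ on each orbit $i\le m$ with $\sigma_i=-1$, and $1$ elsewhere. Then $f_{t(\sigma)}(y_i)=1$, and $f_{t(\sigma)}(x_i)=1$ when $\sigma_i=1$. When $\sigma_i=-1$,
$$f_{t(\sigma)}(x_i)=\Pr_g\{gx_i=-x_i\}\le1/2,$$
because $gx_i$ is uniform on a set containing $x_i$. The expectation in Lemma 3.1 is thus at least $m/4$. This proves (4.1).

For $n\ge\ell$, (3.1) and (4.1) give $c/\omega(r/\ell)\le E_n(G)\le C\ell/r$. The last assertion follows. ∎

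Theorem 4.1 can also be read in terms of sample size. For each fixed, sufficiently small risk level, the number of observations needed to attain it is $o(\ell)$ exactly when $r=o(\ell)$. The function $\omega$ produced by our proof tends to zero extremely slowly. Theorem 5.2 shows that it cannot be replaced by any power of $u$.

## 5. Risk Analysis for Exchangeable and Cyclically Invariant Distributions

**THEOREM 5.1.** *Divide the coordinates into known blocks of sizes $\ell_1,\dots,\ell_r$, and let $G$ consist of all permutations that preserve each block. Then, for every $n$,*
$$B_n(G)\asymp R_n(G)\asymp M_G(\tilde F_{G,n})\asymp\min\Big\{1,\frac1n\sum_{k=1}^r\log(2\ell_k)\Big\}.$$
*In particular, for fully exchangeable coordinates and $n\ge\ell$, we have $E_n(G)\asymp\ell/\log(2\ell)$.*

PROOF. Write $\Lambda=\sum_k\log(2\ell_k)$. By Theorem 3.2, it suffices to bound $M_G(\hat F_{G,n})$ from above and $B_n(G)$ from below.

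*Upper bound.* We may assume that $t$ is nondecreasing within each block. The function $f_t$ is a product over blocks. For a block of size $s$, with coordinates numbered $1,\dots,s$, let $N_x(u)$ be the number of coordinates of $x$ in the block that are at most $u$. Assigning coordinates of $x$ successively to $t_1\le\dots\le t_s$ shows that the factor for this block is
$$\prod_{j=1}^s\frac{(N_x(t_j)-j+1)^+}{s-j+1}.\tag{5.1}$$

Fix an integer $q\ge2$. Define a grid by $\gamma_1=1$ and $\gamma_{i+1}=\gamma_i+\lfloor\gamma_i/q\rfloor+1$. It has at most $2q\log(2s)$ points in $[1,s]$. If $\gamma(j)$ is the largest grid point not exceeding $j$, then $j-\lfloor j/q\rfloor\le\gamma(j)\le j$. In every block put $t^-_j=t_{\gamma(j)}$. We claim that
$$f_{t^-}\le f_t\le f_{t^-}+1/q .\tag{5.2}$$

The first inequality is clear. For $0\le\rho<q$, obtain $t^\rho$ from $t^-$ by replacing, in every block, the entries with $j\equiv\rho\pmod q$ by $+\infty$. A vector that exceeds $t^-$ in some coordinate lies below $t^\rho$ for at most one $\rho$. Hence
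$$\frac1q\sum_\rho f_{t^\rho}\le f_{t^-}+\frac1q .$$
Now sort $t^\rho$ within each block. A retained entry with index $j$ moves to a position $j'\le j-\lfloor j/q\rfloor\le\gamma(j)$, and its value is $t_{\gamma(j)}\ge t_{j'}$. The sorted vector thus dominates $t$. Therefore $f_{t^\rho}\ge f_t$ for every $\rho$, and (5.2) follows.

In (5.1) for $t^-$, group together the factors that share a grid point $\gamma$. As a function of $t_\gamma$, each group is a univariate df depending on $x$. So $f_{t^-}(x)$ is the probability of the orthant with corner $(t_\gamma)$ under a product measure $\pi_x$ on $\mathbb R^d$, where $d\le2q\Lambda$.

Take $q=\lceil2/\varepsilon\rceil$, and apply Theorem 2.3(i), with accuracy $\varepsilon^2/4$, to $\int\pi_x\,Q(dx)$. Together with (5.2) this gives
$$\log N_G(\varepsilon)\le C\,\frac\Lambda\varepsilon\log\frac2\varepsilon .$$
The square root of this bound is integrable on $(0,1)$. Theorem 2.3(ii) yields $M_G(\hat F_{G,n})\le C\Lambda/n$, and the loss never exceeds $1$.

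*Lower bound.* In a block of size $s$, let $D_i$ be the first $2^{i-1}$ coordinates, for $1\le i\le1+\lfloor\log_2s\rfloor$. Put $D_0=\emptyset$ and $C_i=D_i\setminus D_{i-1}$. Let $A_i$ be any subset of the block of size $\lceil s/(2|D_i|)\rceil$.

The hypergeometric variable $Z=|gA_i\cap D_i|$ satisfies $\mathbb EZ\ge1/2$ and $\mathbb EZ(Z-1)\le\frac12\mathbb EZ$. Hence
$$\Pr\{Z=1\}\ge\mathbb EZ-\mathbb EZ(Z-1)\ge1/4 .$$
Given $Z=1$, the point of intersection lies in $C_i$ with probability at least $1/2$. Listing these sets block after block, we may apply Lemma 3.4 with $\varepsilon=1/8$ and $m\ge c\Lambda$. ∎

An exchangeable df can therefore be estimated uniformly consistently exactly when $n/\log(2\ell)\to\infty$. Ferguson's estimator requires $n/\ell\to\infty$ over the same class. Enlarging a group cannot increase $R_n$, so Theorem 5.1 also gives the largest savings available to any permutation group with prescribed orbits.

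**THEOREM 5.2.** *Let $G$ be the group of cyclic shifts of the $\ell$ coordinates. Then, for every $n$,*
$$B_n(G)\ge c\,e^{-C\sqrt{\log\ell}}\min\{1,\ell/n\}.$$
*Thus, as $\ell\to\infty$ with $n\ge\ell$, the ratio $E_n(G)$ tends to infinity but is at most $\exp(O(\sqrt{\log\ell}))$.*

PROOF. For bounded $\ell$ the inequality follows from (4.1) and Theorem 3.2, so let $\ell$ be large. Identify the coordinates with the integers modulo $\ell$. Put
$$k=\lceil\sqrt{\log\ell}\,\rceil,\qquad M=\lfloor\ell^{1/k}/2\rfloor,\qquad U=\{0,\dots,M-1\}^k .$$
For $u\in U$ let $\iota(u)=\sum_ju_j(2M)^{j-1}$. No carries occur when two such numbers are added, and $(2M)^k\le\ell$. Hence
$$\iota(u)+\iota(v)\equiv\iota(u')+\iota(v')\pmod\ell\quad\text{implies}\quad u+v=u'+v'.\tag{5.3}$$

Inner products of points of $U$ take at most $kM^2$ values. So there is a set $\Sigma\subset U$ on which $|u|^2$ is constant and which has at least $M^{k-2}/k$ points. For each $u\in\Sigma$ there is likewise a set $T_u\subset U$, with at least $M^{k-2}/k$ points, on which $v\mapsto\langle u,v\rangle$ is constant. Our choice of $k$ and $M$ gives $M^{k-2}/k\ge\rho\ell$, where $\rho=e^{-C\sqrt{\log\ell}}$.

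For $u\in\Sigma$ let $C_u=\{\iota(u)\}$ and $A_u=-\iota(T_u)$. Shift $A_u$ by $\iota(u)+\iota(v)$, where $v\in T_u$. The shifted set contains $\iota(u)$. Suppose that it also contains $\iota(u')$ for some $u'\in\Sigma$. By (5.3), $u'=u+v-v'$ for some $v'\in T_u$. Since $v-v'$ is orthogonal to $u$,
$$|u'|^2=|u|^2+|v-v'|^2 .$$
This forces $v=v'$ and $u'=u$.

There are at least $\rho\ell$ such shifts. Lemma 3.4 therefore applies, for any ordering of $\Sigma$, with $\varepsilon=\rho$ and $m\ge\rho\ell$. It gives $B_n(G)\ge c\rho^3\min\{1,\ell/n\}$. The assertions about $E_n(G)$ follow from (3.1) and from Theorem 4.1 with $r=1$. ∎

The exact order of $E_n(G)$ for cyclic shifts is not determined here. We close with two examples of large groups.

**EXAMPLE 5.3.** Suppose that the distribution is symmetric about a known point in each coordinate separately. Then $|G|=2^\ell$ and $r=\ell$. By (3.1) and (4.1), $E_n(G)\asymp1$ for all $n$. Ferguson's estimator is thus minimax in this model up to a universal factor. The same holds for central symmetry about a known point.

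**EXAMPLE 5.4.** Let the $\ell=2^k$ coordinates be the leaves of a complete binary tree, and let $G$ be its automorphism group. This group is transitive and has order $2^{\ell-1}$.

List from left to right the $\binom kw$ leaves whose paths from the root make exactly $w$ right turns. For such a leaf $j$, put $C_j=\{j\}$. Let $A_j$ be the set of leaves whose paths turn right at every level where the path to $j$ does. Then $\Pr_g\{j\in gA_j\}=2^{-w}$.

A leaf to the left of $j$ branches off from the path to $j$ at one of these $w$ levels. No two leaves of $gA_j$ branch apart at such a level. So Lemma 3.4 applies with $\varepsilon=2^{-w}$. Since $\sum_w\binom kw4^{-w}=(5/4)^k$, the best choice of $w$ gives, for $n\ge\ell$,
$$R_n(G)\ge\frac{c\,(5/4)^k}{(k+1)\,n}\ge\frac{c\,\ell^{0.32}}n .$$
The bound holds for every subgroup, including $(\mathbb Z/2)^k$ acting by translation, which for $k=2$ is the Klein four group. Exchangeability within nested pairs therefore leaves a polynomial dependence on the dimension, although the savings are unbounded by Theorem 4.1.
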